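# Private Near Neighbor Counting Beyond Euclidean Space: The Cost of Publishing a Data Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Andoni, Indyk, Mahabadi and Narayanan showed how to publish a differentially private data structure for approximate near neighbor counting in $\ell_1$ and $\ell_2$ with error independent of the dimension. We ask whether this independence belongs to the problem or to those two norms, and answer the question for $\ell_p^d$ with $2<p<\infty$. With approximation factor $c$ and a small multiplicative error, the optimal additive error is $\tilde\Theta((1+d^{1/2-1/p}/c)/\epsilon)$. The lower bound holds for a single query fixed in advance, and extends to every norm through its cotype-2 constant.

This cost comes from publishing. A curator who keeps the data can answer adaptively chosen queries, with arbitrary centers and radii, in any $\ell_p$ with $1\le p<\infty$. Its additive error is polylogarithmic in the number of points and queries, and depends on neither the dimension nor the aspect ratio.

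## 1 Introduction

Differential privacy (DP) limits how much the output of an algorithm can depend on any one record. A basic geometric task under this constraint is *$(c,r)$-near neighbor counting*. The dataset is a multiset $X\subset\mathbb R^d$ of at most $n$ points. A query $q$ asks how many of them lie in the ball $B(q,r)$, and points at distance between $r$ and $cr$ may be counted or not. We call an answer *$(\zeta,\alpha)$-accurate* if
$$(1-\zeta)\,|X\cap B(q,r)|-\alpha\;\le\;\mathrm{ans}(q)\;\le\;(1+\zeta)\,|X\cap B(q,cr)|+\alpha .$$

Huang and Yi [HY21] gave a private data structure whose additive error is exponential in $d$. Andoni, Indyk, Mahabadi and Narayanan [AIMN23] removed the dimension altogether. For non-adaptive Euclidean queries they achieve $\zeta=o(1)$ and $\alpha\approx n^{\rho}/\epsilon$, where $\rho=4c^2/(c^2+1)^2$, and they obtain a similar bound in $\ell_1$. Their structure is *published*: it is computed once, and anyone can then evaluate queries without the data.

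Their construction rests on locality-sensitive hashing, which has no dimension-free analogue in $\ell_p$ for $p>2$. That alone settles nothing, since a private algorithm may adapt to the data and need not hash at all. We therefore ask: *is dimension-free private counting possible in these norms?*

**Our contribution.** We determine the error of published structures up to logarithmic factors. Throughout, $0<\epsilon,\delta,\zeta<1$ and $n,m,d\ge2$.

**Theorem 1.1.** *Fix $2\le p<\infty$ and $c_*>1$. For every $c\ge c_*$ and $r>0$, there is an algorithm that publishes a data structure for $(c,r)$-near neighbor counting in $\ell_p^d$ with these guarantees.*

1. *(Privacy) The structure is $(\epsilon,\delta)$-DP.*
2. *(Accuracy) For any $m$ queries fixed in advance, with probability $0.99$ all answers are $(\zeta,\alpha)$-accurate, where*
$$\alpha=\Big(1+\frac{d^{1/2-1/p}}{c}\Big)\cdot\frac{\mathrm{poly}(\log(ndm/\delta),1/\zeta)}{\epsilon}.$$

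The dependence on $d$ and $c$ is optimal. For a norm on $\mathbb R^d$, define
$$C_2=\sup_{v_1,\dots,v_d}\frac{(\sum_j\|v_j\|^2)^{1/2}}{\mathbb E\|\sum_jg_jv_j\|},$$
where the $g_j$ are independent standard Gaussians. This is the Gaussian cotype-2 constant, computed with $d$ vectors. The standard basis shows that $C_2=\Omega_p(d^{1/2-1/p})$ for $\ell_p^d$, and $C_2=\Omega(\sqrt{d/\log d})$ for $\ell_\infty^d$.

**Theorem 1.2.** *Take any norm on $\mathbb R^d$, any $c,\alpha\ge1$, and $\delta\le\epsilon/\sqrt d$. Suppose that an $(\epsilon,\delta)$-DP published structure is $(\frac12,\alpha)$-accurate with probability $2/3$, for each dataset of at most $n$ points and each single fixed query. Then*
$$\alpha=\Omega\big(\min\{n,\ C_2/(c\epsilon)\}\big).$$

So the dimension-free guarantee of [AIMN23] ends at $p=2$. For every $p>2$ and every constant $c$, a polynomially large $d$ and a polynomially small $\delta$ force error $\Omega(n)$.

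The obstruction disappears if the algorithm sees the queries.

**Theorem 1.3.** *Fix $1\le p<\infty$ and $c>1$. There is an interactive algorithm that holds $X\subset\ell_p^d$ and answers $m$ adaptively chosen queries $(q,r)\in\mathbb R^d\times(0,\infty)$ with these guarantees.*

1. *(Privacy) The whole interaction is $(\epsilon,\delta)$-DP.*
2. *(Accuracy) With probability $0.99$ all answers are $(\zeta,\alpha)$-accurate, where*
$$\alpha=O\big(\zeta^{-6}\log^5(nm)\cdot\log(e/\delta)/\epsilon\big).$$
3. *(Runtime) It uses $\mathrm{poly}(n,m,d)$ operations on real numbers.*

To our knowledge, Theorem 1.3 is new even in $\ell_2$. There, [AIMN23] handle adaptive queries with a published structure of error $n^{\rho}\,\mathrm{poly}(d\log(R/r))/\epsilon$, where $R$ bounds the data, and each radius needs its own structure.

Unlike [AIMN23], we do not obtain fast queries. For constant $\zeta$ the structure in Theorem 1.1 has quasi-polynomial size, and the exponent of the runtime in Theorem 1.3 depends on $p$ and $c$. We also leave open whether Theorem 1.2 is tight for every norm. Theorems 1.2 and 1.3 are proved in Appendices B and C.

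**Overview of the techniques.** For Theorem 1.1, we sketch the points into $k\approx d^{1-2/p}$ coordinates. A private decision tree of logarithmic depth then divides them into clusters. Each node uses only coordinate-wise medians, which can be found privately from about $\sqrt k/\epsilon$ points. The key fact is that, within a cluster, each sketch differs noticeably from the median in only polylogarithmically many coordinates. This gives short public names to the data points, and also to every query with many near neighbors. We can then afford to release an answer for every possible name.

For Theorem 1.2, the data is a Gaussian cloud around a hidden center. A published structure need not reveal that center. But someone who knows all other coordinates of the center can locate the remaining one, by sliding a query along its axis. We show that this weak form of estimation is enough for a fingerprinting attack.

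For Theorem 1.3, a perceptron predicts whether a given point is near each query, with a constant number of mistakes per scale. Each point is thus described by its mistake times. To handle unboundedly many scales, we record every ball whose count was close to a threshold. That ball settles all later intersecting queries of very different radius at no privacy cost.

### 1.1 Related work

Aumüller, Boninsegna and Silvestri [ABS24] simplified the Euclidean structure of [AIMN23]. The PREM algorithm [GGK+25] answers any finite family $\mathcal F$ of counting queries on a finite universe $U$, with a small multiplicative error and additive error about $\sqrt{\log|U|}\log|\mathcal F|/\epsilon$. After dimension reduction, this already gives polylogarithmic error for non-adaptive Euclidean queries of one radius. For $p>2$, combining it with the sketches of [IW05] gives about $d^{3(1/2-1/p)}/\epsilon$, which is the best earlier bound we know.

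The lower bound of [AIMN23] is for $\ell_\infty$, $c<3$ and purely additive error. Ours uses the fingerprinting method [BUV14] in its Gaussian form [KLSU19]. The closest results are the $\tilde\Omega(\sqrt d/c)$ bounds for privately *outputting* a point near a Euclidean cluster [NME22, PTU24]. They do not apply to counting, which is dimension-free in that norm.

Our sketch is a variant of precision sampling [AKO11]. The tree draws on Indyk's $\ell_\infty$ decision tree [Ind01], on centering at medians in average-distortion embeddings and sketches [KNT21, BBM+24], and on exponential clocks [BNS13].

Bun, Steinke and Ullman [BSU17] answer adaptive threshold queries on the real line with no dependence on the domain. Theorem 1.3 extends that phenomenon to balls in any dimension. Its proof uses their between-thresholds test, the privacy charging of [KMS21, CL23], the multiplicative updates of [HR10, GGK+25], and the conversion of mistake bounds into experts from [BPS09]. Dimension-free VC bounds for approximate $L_p$ balls were proved in [IJN26], by a different linearization from ours.

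## 2 Preliminaries

**Range Counting:** Counts respect multiplicity. A published structure is a random function $\mathrm{ans}:\mathbb R^d\to\mathbb R$, jointly measurable in the data, the coins and the query. In the upper bounds we assume $\epsilon,\zeta\ge1/n$, since otherwise the answer $0$ suffices.

**Differential Privacy (DP):** Two datasets are neighbors if one is the other with one point added.

**Definition 2.1.** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP* if $\mathbb P[\mathcal A(X)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$. For an interactive algorithm, this must hold for its transcript with every analyst.

We use basic composition and two further standard facts [DR14].

- *Advanced composition.* Any $J$ adaptively chosen $(\epsilon_0,0)$-DP steps are together $(\epsilon,\delta)$-DP if $\epsilon_0=\epsilon/\sqrt{8J\ln(1/\delta)}$ and $\delta\le1/2$.
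- *The exponential mechanism.* Given $N$ candidates and a loss of sensitivity 1, it is $(\epsilon_0,0)$-DP. With probability $1-\beta$, its output has loss within $(2/\epsilon_0)\ln(N/\beta)$ of the minimum.

**Lemma 2.2** ([GGK+25, Theorem 3.1]). *Let $\mathcal F$ be a family of subsets of a finite set $U$, and let $\zeta<1/2$. There is an $(\epsilon,\delta)$-DP algorithm that takes a multiset $Y$ of at most $n$ elements of $U$ and, with probability $0.99$, estimates $|Y\cap F|$ for all $F\in\mathcal F$ to within*
$$\zeta|Y\cap F|+\tilde O\Big(\tfrac1{\zeta\epsilon}\big(\log n\log\tfrac1\delta\big)^{3/2}\sqrt{\log|U|}\,\log|\mathcal F|\Big).$$

The original statement is for exactly $n$ elements and replacement of one element. Padding with a dummy element gives this form.

## 3 Upper Bound

We first prove Theorem 1.1 for one query and a constant $c\le2$, with all points in a bounded box. Appendix A.2 removes these restrictions. Constants depend only on $c$ and on an upper bound for $p$, and $\|\cdot\|$ denotes the $\ell_p$ norm.

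### 3.1 Setup

Let $\Lambda=\ln(100nd)$. We rescale so that $r=C_0\Lambda$ for a large constant $C_0$, and assume that the data and the query lie in $[0,M_0]^d$ with $M_0=\mathrm{poly}(nd)$.

For a matrix $S\in\mathbb R^{k\times d}$, let $N_t(v)$ be the number of coordinates of $Sv$ whose absolute value exceeds $t$. The next lemma is proved in Appendix A.1.

**Lemma 3.1.** *For every $A\ge1$ there is a random matrix $S$, with $k\le d^{1-2/p}(2A\ln 3d)^{O(1)}$ rows, such that:*

1. *For every $v$ and $t>0$, the variable $N_t(v)$ is binomial. Its mean is within $1/A$ of $(\|v\|/t)^p$ if $\|v\|\le At$, and is at least $A^p-1$ otherwise.*
2. *With probability $0.99$, all entries of $S$ have absolute value at most $100d$.*

Put $y(x)=\lfloor Sx\rfloor$, rounding each coordinate. Then $y(x)\in\{-M,\dots,M\}^k$, where $M=\lceil dM_0\max|S_{ij}|\rceil+1$.

### 3.2 Algorithm for data in a box

The parameters $A,\eta,s,\tau,\theta$ are set in Section 3.4. Let
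$$H=\lceil\log_{3/2}n\rceil+1,\qquad Q=1000\,n(H+1)(2k+1),\qquad \epsilon_0=\frac{\epsilon/2}{\sqrt{8k(H+1)\ln(2/\delta)}}.$$

**Data Structure:** We use a tree in which each inner node has $2k+1$ children, indexed by $0$ and by the pairs $(j,\pm)$ for $j\le k$. Child $0$ is always a leaf, and so is every node at depth $H$. All points start at the root.

> **Algorithm 1: Data Structure**
>
> 1. Process the nodes in order of depth. At each node:
>    - (a) Choose a *center* $a\in\{-M,\dots,M\}^k$. Each $a_j$ comes from the exponential mechanism with parameter $\epsilon_0$ and loss $\max(\#\{x:y_j(x)>a_j\},\#\{x:y_j(x)<a_j\})$, counting the data points at this node.
>    - (b) If the node is inner, draw an independent $\mathrm{Exp}(1)$ *clock* $E_\iota$ for each child $\iota$. Send each point $x$ to the child minimizing $E_\iota/w_\iota(x)$, where $w_0(x)=2Q^2$ and $w_{j,\pm}(x)=e^{\pm\eta(y_j(x)-a_j)}$.
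> 2. Let $U$ consist of the vectors in $\{-M,\dots,M\}^k$ that differ from the center of some leaf in at most $3s$ coordinates. The *code* of a point $x$ is the lexicographically first $u\in U$ with $\|u-y(x)\|_\infty\le1$, if one exists.
> 3. For $u\in U$, let $F_u$ be the set of $u'\in U$ such that $|u_j-u'_j|>\tau$ for at most $\theta$ indices $j$. Apply Lemma 2.2, with parameters $\epsilon/2,\delta/2,\zeta/2$, to the sets $F_u$ and the multiset of data codes.
> 4. Publish $S$, $U$ and the estimates.

**Answering a query:** If $q$ has a code $u$, return the estimate for $F_u$. Otherwise return $0$.

### 3.3 Analysis

**Lemma 3.2 (Privacy).** *Algorithm 1 is $(\epsilon,\delta)$-DP.*

*Proof.* Fix $S$ and the clocks, which do not depend on the data. Given the centers at smaller depths, each point reaches at most one node of the current depth, and its route does not depend on the other points. Choosing coordinate $j$ of all centers at that depth is therefore $(\epsilon_0,0)$-DP. There are $k(H+1)$ such steps, so Step 1 is $(\epsilon/2,\delta/2)$-DP. Given $U$, each point contributes at most one code, so Step 3 is also $(\epsilon/2,\delta/2)$-DP. $\square$

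For accuracy, define
$$D=\ln(2Q^4)/\eta,\qquad t_0=(12/\epsilon_0)\ln((2M+1)Q),$$
and let $\alpha_0$ be the additive error in Step 3.

**Lemma 3.3 (Accuracy, under two conditions).** *Fix $X$ and $q$, and suppose the following.*

1. *With probability $0.99$, every difference $v$ of two points of $X\cup\{q\}$ satisfies:*
   - *(a) if $\|v\|\le r$ then $N_{\tau-4}(v)\le\theta$, and if $\|v\|>cr$ then $N_{\tau+4}(v)>\theta$;*
   - *(b) if $\|Sv\|_\infty\le2D+1$ then $N_1(v)\le s$.*
2. *When $q$ is routed down the tree by the rule in Step 1(b), each $x\in X\cap B(q,r)$ reaches a different leaf from $q$ with probability at most $\zeta/200$.*

*Then the answer to $q$ is $(\zeta,2t_0+\alpha_0)$-accurate with probability at least $0.9$.*

*Proof.* Let $T=X\cap B(q,r)$. Call a node *heavy* if at least $t_0$ data points reach it. At most $n(H+1)$ nodes are reached by any data, and each uses fresh randomness. By union bounds and Markov's inequality, the following all hold with probability at least $0.9$:

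- Statements (a) and (b) hold, and Step 3 is accurate.
- At every node reached by data, all clocks lie in $[1/Q,Q]$.
- At every heavy node and for every $j$, at most two thirds of the data points have $y_j>a_j$, and at most two thirds have $y_j<a_j$. (A true median has loss at most half the points, and the mechanism adds at most $t_0/6$.)
- At least $(1-\zeta/2)|T|$ points of $T$ reach the leaf of $q$.

A code of $x$ is within $2$ of $Sx$ in every coordinate. So if $q$ has code $u$ and $x\in X$ has code $u'$, the number of $j$ with $|u_j-u_j'|>\tau$ lies between $N_{\tau+4}(x-q)$ and $N_{\tau-4}(x-q)$. By (a), $u'\in F_u$ when $x\in T$, and $u'\notin F_u$ when $x\notin B(q,cr)$. This proves the upper bound on the answer.

The lower bound is immediate if $|T|<2t_0$. Assume $|T|\ge2t_0$. It suffices to show that $q$, and every data point in its leaf, has a code. That leaf is heavy, and so are its ancestors.

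*The leaf has small diameter.* Consider an ancestor with center $a$. A point sent to child $(j,\pm)$ has $w_{j,\pm}\ge w_0/Q^2>1$, so $\pm(y_j-a_j)>0$. Such a child therefore receives at most two thirds of the ancestor's points. Since $(2/3)^Hn<1$, the leaf of $q$ must be child $0$ of its parent. A point sent to child $0$ has $w_{j,\pm}\le Q^2w_0=2Q^4$ for all $(j,\pm)$, so its vector $y$ is within $D$ of the parent's center in $\ell_\infty$. Hence any two points $z,x\in X\cup\{q\}$ in the leaf satisfy $\|S(z-x)\|_\infty\le2D+1$. By (b), $N_1(z-x)\le s$.

*Points in the leaf have codes.* Let $b$ be the center of the leaf, and let $z\in X\cup\{q\}$ lie in the leaf. If $|y_j(z)-b_j|\ge2$, then at least a third of the leaf's data points $x$ have $|y_j(z)-y_j(x)|\ge2$. For each of them, coordinate $j$ contributes to $N_1(z-x)$. Averaging over $x$ shows that there are at most $3s$ such coordinates. Replacing $b_j$ by $y_j(z)$ on those coordinates gives an element of $U$ within $1$ of $y(z)$. $\square$

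### 3.4 Parameter Settings and Finishing the Analysis

Let $\tau>4$ be a constant with $(\tau+4)/(\tau-4)\le\sqrt c$. Choose $C_0$ large, and then choose a constant $C_1$ large. Set:

- $\theta=\frac{1+c}2\,(r/(\tau-4))^p$;
- $A=(C_1\Lambda/\zeta)^5$ and $s=2A^p$;
- $\eta=\zeta/(2000HD_0)$, where $D_0=1000r/\zeta+1$.

Then $\ln k=O(\Lambda+\ln C_1)$, so $D=O((\Lambda+\ln C_1)\Lambda^2/\zeta^2)$. For large $C_1$ we therefore have
$$A\ge\max\{cr,\ 1000/\zeta,\ 11\Lambda(2D+1)\}.$$

**Lemma 3.4 (Accuracy, completed).** *Both conditions of Lemma 3.3 hold. Moreover, with probability $0.99$,*
$$2t_0+\alpha_0\le d^{1/2-1/p}\,\mathrm{poly}(\log(nd/\delta),1/\zeta)/\epsilon.$$

*Proof.* For Condition 1, fix $v$ and let $\mu=(r/(\tau-4))^p$. If $\|v\|\le r$, the mean of $N_{\tau-4}(v)$ is at most $\mu+1$. If $\|v\|>cr$, the mean of $N_{\tau+4}(v)$ is at least $c^{p/2}\mu-1\ge c\mu-1$. By a Chernoff bound, (a) fails with probability at most $e^{-10\Lambda}$ when $C_0$ is large.

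If $\|v\|\le A$, the mean of $N_1(v)$ is at most $A^p+1$, so $N_1(v)>s$ has probability at most $e^{-10\Lambda}$. If $\|v\|>A$, the mean of $N_{2D+1}(v)$ is at least $10\Lambda$, so $\|Sv\|_\infty\le2D+1$ has probability at most $e^{-10\Lambda}$. This gives (b), and a union bound over pairs gives Condition 1.

For Condition 2, let $\|x-q\|\le r$. The mean of $N_{D_0-1}(x-q)$ is at most $2\zeta/1000$. Except with that probability, $\|y(x)-y(q)\|_\infty\le D_0$. In that case the weights of $x$ and $q$ at any node agree within a factor $e^{\eta D_0}$. The probability that both go to child $\iota$ is then
$$\Big(\sum_\kappa\max\Big\{\frac{w_\kappa(x)}{w_\iota(x)},\frac{w_\kappa(q)}{w_\iota(q)}\Big\}\Big)^{-1}\ge e^{-2\eta D_0}\,\frac{w_\iota(q)}{\sum_\kappa w_\kappa(q)} .$$
Summing over $\iota$, they separate at a given depth with probability at most $2\eta D_0$. The total probability of separation is at most $3\zeta/1000$.

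Finally, $\ln M=O(\Lambda)$ with probability $0.99$ by Lemma 3.1. Then $t_0=O(\Lambda\sqrt{kH\ln(2/\delta)}/\epsilon)$, where $k\le d^{1-2/p}(\Lambda/\zeta)^{O(1)}$. Also
$$\ln|U|\le H\ln(2k+1)+3s\ln(k(2M+1)+1)=(\Lambda/\zeta)^{O(1)},$$
which bounds $\alpha_0$ by Lemma 2.2. $\square$

## A Omitted Proofs from Section 3

### A.1 The sketch

*Proof of Lemma 3.1.* Let the entries of $S$ be independent copies of a symmetric variable $\xi$ with
$$\mathbb P[|\xi|>t]=\tfrac1k\min(2A,1/t)^p\qquad\text{for all }t>0.$$
This defines a distribution when $k\ge(2A)^p$. Part 2 is a union bound. The rows are independent, so $N_t(v)$ is binomial.

By scaling we may take $t=1$. Shrinking $v$ only decreases $N_1(v)$, so it suffices to treat $\|v\|\le A$. One coordinate of $Sv$ is $Z=\sum_jY_j$, where $Y_j=\xi_jv_j$. We use the Fuk–Nagaev truncation argument to show that $|Z|>1$ is caused by a single large term.

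Let $\gamma=1/(8pA^{p+1})$ and $h=\gamma/(9\ln k)$. For every $u>0$,
$$\sum_j\mathbb P[|Y_j|>u]\le\frac{\|v\|^p}{ku^p},\quad\text{with equality if }u\ge\tfrac12. \tag{1}$$
In particular, two of the $|Y_j|$ exceed $h$ with probability at most $\pi:=(A^p/(kh^p))^2$.

Let $Z_0$ be the sum of the terms with $|Y_j|\le h$. It has mean zero, and
$$\mathrm{Var}\,Z_0\le\frac1k\sum_j\int_0^1 2u\min(2A,|v_j|/u)^p\,du\le\frac{(2A)^p}{k}\big(1+d^{1-2/p}\ln d\big).$$
For the last step, split the integral at $u=1/d$. Bound the $p$-th power by $(2A)^p$ below that point and by $(2A)^{p-2}v_j^2/u^2$ above it. Then use $\|v\|_2^2\le d^{1-2/p}A^2$.

Choose $k$ so that this variance bound is at most $\gamma h$, and so that $k(2\pi+2k^{-3})\le1/(2A)$. All our requirements hold for some $k\le d^{1-2/p}(2A\ln3d)^{O(1)}$. Bernstein's inequality gives
$$\mathbb P[|Z_0|>\gamma]\le2e^{-\gamma/(3h)}=2k^{-3}.$$

Outside these two bad events, $\max_j|Y_j|>1+\gamma$ implies $|Z|>1$, which in turn implies $\max_j|Y_j|>1-\gamma$. By (1) and the Bonferroni inequalities,
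$$\frac{\|v\|^p}{(1+\gamma)^p}-\frac1{2A}\le k\,\mathbb P[|Z|>1]\le\frac{\|v\|^p}{(1-\gamma)^p}+\frac1{2A}.$$
By the choice of $\gamma$, both ends are within $1/A$ of $\|v\|^p$. $\square$

### A.2 Reduction to a box and to small $c$

*Proof of Theorem 1.1.* **Large $c$.** If $c\ge2$, choose $p'\in[2,p]$ with $d^{1/p'-1/p}=\min(c/2,d^{1/2-1/p})$. Then $\|v\|_p\le\|v\|_{p'}\le(c/2)\|v\|_p$. An accurate answer to the $(2,cr/2)$-problem in $\ell_{p'}$ is therefore accurate for the original problem. Moreover, $d^{1/2-1/p'}=\max(1,2d^{1/2-1/p}/c)$, and the constants of Section 3 are uniform over $p'\in[2,p]$. If $c<2$, we solve the problem with factor $c_*$.

**Unbounded data.** Rescale as in Section 3.1, and take a randomly shifted grid of side $w=1000ndr$. Draw $u$ uniformly from $[0,1]^d$. Give the cell with index $z\in\mathbb Z^d$ the hash value $h(z)=\lfloor1000n\cdot(\langle u,z\rangle\bmod1)\rfloor$, and translate that cell onto $[0,w)^d+2w\,h(z)e_1$.

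With probability $0.99$, all of $X\cap B(q,r)$ lies in the cell of $q$, and no other cell containing data has the same hash value. Points in the cell of $q$ then keep their distance to $q$, and all other data points end up at distance at least $w>cr$. So the inner count is unchanged, and the outer count does not grow. The map does not depend on the data, and we publish it.

**Many queries.** By Lemmas 3.3 and 3.4, a fixed query is now answered accurately with probability above $2/3$. We publish $O(\log m)$ independent copies, divide $\epsilon$ and $\delta$ equally among them, and return the median answer. Lemma 3.2, basic composition and a Chernoff bound finish the proof. $\square$

## B Lower Bound

*Proof of Theorem 1.2.* Take $r=1$. Choose at most $d$ nonzero vectors $v_j$ with
$$\mathbb E\Big\|\sum_jg_jv_j\Big\|=\frac1{1000},\qquad \nu:=\Big(\sum_j\|v_j\|^2\Big)^{1/2}\ge\frac{C_2}{2000}.$$
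Write $V\theta=\sum_j\theta_jv_j$. Let $t=\lceil10\alpha\rceil$. If $t>n$ we are done, so assume $t\le n$.

For a parameter vector $\theta$, let the dataset consist of the points $V(\theta+g_i)$ for $i\le t$, where the $g_i$ are independent standard Gaussian vectors. From the published structure, define
$$h(\phi)=\mathbf 1[\mathrm{ans}(V\phi)\ge t/4],\qquad F(\theta,\phi)=\mathbb E\,h(\phi).$$

**Accuracy forces correlation.** By two applications of Markov's inequality, with probability $0.98$ all but $t/20$ of the points lie within distance 1 of $V\theta$. For such a dataset, an accurate answer at $V\theta$ is at least $0.475t-\alpha>t/4$. An accurate answer at distance $3c$ from $V\theta$ is at most $0.075t+\alpha<t/4$. So, with $s_j=3c/\|v_j\|$, every $\phi$ satisfies
$$F(\phi,\phi)\ge0.65,\qquad F(\phi-s_je_j,\phi)\le0.35 .$$

Let $\partial_j$ denote the derivative in $\theta_j$, with the query held fixed. Differentiating the Gaussian density gives
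$$\partial_jF(\theta,\phi)=\mathbb E\Big[h(\phi)\sum_ig_{ij}\Big],\qquad |\partial_jF|\le\sqrt t.$$
By the two bounds on $F$, for every $\phi$,
$$\int_0^{s_j}\partial_jF(\phi-se_j,\phi)\,ds\ge0.3 .$$

Average this over $\phi$ uniform in a cube of side $M$. For each $s\le s_j$, the point $\phi-se_j$ is within total variation distance $s_j/M$ of uniform on the cube. So if $M$ is large and $\theta$ is uniform on the cube,
$$\mathbb E_\theta\int_0^{s_j}\partial_jF(\theta,\theta+se_j)\,ds\ge\tfrac14 .$$
Define $a_j=\frac1{s_j}\int_0^{s_j}h(\theta+se_j)\,ds\in[0,1]$. The last inequality says that $\sum_i\mathbb E[a_jg_{ij}]\ge\|v_j\|/(12c)$. Hence the scores
$$Z_i=\sum_j\frac{\|v_j\|}{\nu}\,a_j\,g_{ij}\qquad\text{satisfy}\qquad\sum_{i\le t}\mathbb EZ_i\ge\frac{\nu}{12c}. \tag{2}$$

**Privacy limits correlation.** Define $Z_i'$ in the same way, from a structure built without the $i$-th point. Its coefficients $a_j'$ are independent of $g_i$. Given those coefficients, $Z_i'$ is a centered Gaussian of variance at most 1. So $\mathbb E(Z_i')^+=\mathbb E(Z_i')^-\le\frac12$.

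Now condition on $\theta$ and all the $g$'s. Then $Z_i$ and $Z_i'$ are the same function of the structures for two neighboring datasets, and this function is bounded in absolute value by $\|g_i\|_2$. Applying privacy to its positive and negative parts, and removing the conditioning, gives
$$\mathbb EZ_i^+\le e^\epsilon\,\mathbb E(Z_i')^++\delta\sqrt d,\qquad \mathbb EZ_i^-\ge e^{-\epsilon}\,\mathbb E(Z_i')^--\delta\sqrt d .$$
Thus $\mathbb EZ_i\le\sinh\epsilon+2\delta\sqrt d\le4\epsilon$. By (2), $t\ge\nu/(48c\epsilon)$. Since $t\le11\alpha$, the theorem follows. $\square$

The proof uses publication when it evaluates one function $h$, which does not depend on the queries, along all the segments through $\theta$.

## C Extension to Adaptive Queries

We prove Theorem 1.3, with fresh notation. Constants depend on $p$ and $c$. Put
$$c_0=\sqrt c,\qquad\lambda=c^{1/4},\qquad\eta=\zeta/2,\qquad\sigma=1+\eta.$$

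### C.1 Predicting which queries are near a point

Fix a radius $R$. For a point $x$ and a query $q$, the bit 0 is *invalid* if $\|x-q\|\le R$, and the bit 1 is *invalid* if $\|x-q\|>c_0R$. At most one of the two bits is invalid.

**Lemma C.1.** *There are a constant $L$ and a deterministic predictor with the following property. The predictor is given $R$ and an anchor $a$. It guesses a bit for each query in turn, and may be told that the guess is wrong. If $\|x-a\|\le R$ and it is told so exactly when its guess is invalid for $x$, then this happens at most $L$ times.*

*Proof.* Take $a=0$ and $R=1$. If $\|q\|>2$, the guess 0 is valid, so consider only $\|q\|\le2$. For nonzero reals $s,t$, put $u=\ln|s/t|$. Then
$$|s|^p+|t|^p=2|st|^{p/2}\cosh(pu/2),\qquad |s-t|^p-|s|^p-|t|^p=|st|^{p/2}\,G_\pm(u),$$
where $\pm$ is the sign of $st$. Each $G_\pm$ is continuous, and is $o(\cosh(pu/2))$ as $|u|\to\infty$.

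For any $\xi>0$, there is a trigonometric polynomial $P_\pm$ with $|G_\pm-P_\pm|\le\xi\cosh(pu/2)$ on all of $\mathbb R$. To obtain it, cut $G_\pm$ off continuously to compact support, extend it periodically with a long enough period, and apply Weierstrass's theorem. Each of these three steps can be made to cost at most $\frac\xi3\cosh(pu/2)$.

Now $e^{i\omega u}=|s|^{i\omega}|t|^{-i\omega}$, and the indicator of each sign of $st$ is a sum of two products. Therefore $|st|^{p/2}P_\pm(u)=\langle\varphi(s),\psi(t)\rangle$ for maps into a Euclidean space of constant dimension, with $\|\varphi(s)\|_2^2=O(|s|^p)$ and $\|\psi(t)\|_2^2=O(|t|^p)$. Set $\varphi(0)=\psi(0)=0$, and let
$$\Phi(x)=(\|x\|^p,\varphi(x_1),\dots,\varphi(x_d)),\qquad\Psi(q)=(1,\psi(q_1),\dots,\psi(q_d)).$$
Let $\gamma=(c_0^p-1)/4$ and take $\xi=2\gamma/(1+2^p)$. Summing over the coordinates gives
$$\big|\,\|x-q\|^p-\|q\|^p-\langle\Phi(x),\Psi(q)\rangle\big|\le\gamma .$$
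Both vectors have Euclidean norm at most a constant $\Gamma$.

We now run the perceptron. Start with $w=0$, and guess 1 exactly when $\|q\|^p+\langle w,\Psi(q)\rangle\le1+2\gamma$. An invalid 1 implies $\langle\Phi(x)-w,\Psi(q)\rangle>\gamma$, and we add $\gamma\Psi(q)/\Gamma^2$ to $w$. An invalid 0 implies that this inner product is below $-\gamma$, and we subtract the same vector. Each update reduces $\|w-\Phi(x)\|_2^2$ by at least $\gamma^2/\Gamma^2$. Hence $L\le\Gamma^4/\gamma^2$. $\square$

### C.2 Noisy comparisons

The algorithm reads the data only through one operation. $\mathrm{Compare}(F,\tau)$ adds Laplace noise of scale $b$ to $|X\cap F|$. It returns *low* if the result is below $\tau-b$, *high* if the result is above $\tau+b$, and *tie* otherwise. A tie *charges* every point of the set $F\subseteq\mathbb R^d$. The next lemma is an instance of the charging technique of [KMS21, CL23].

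**Lemma C.2 (Privacy).** *Suppose that each $F$ and $\tau$ is determined by earlier outcomes and data-independent randomness, and that no sequence of outcomes charges any point more than $J\ge1$ times. Let $\theta=\ln(e/\delta)/\epsilon$ and $b=30\theta\sqrt J$. Then the sequence of outcomes is $(\epsilon,\delta)$-DP.*

*Proof.* Fix the auxiliary randomness and two neighbors, in either order, that differ in $x$. Given the history, let $P$ and $P'$ be their distributions for the next outcome. These agree if $x\notin F$.

Otherwise $|\ln(P/P')|\le1/b$. The difference $|P(\text{low})-P'(\text{low})|$ is the mass of a unit interval touching the tie interval, which has length $2b$. The density on that unit interval is at most $e^3$ times its minimum on the tie interval. So the difference is at most $e^3P(\text{tie})/(2b)$. The same holds for *high*, and hence $\sum|P-P'|\le41P(\text{tie})/b$.

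Put $u=P/P'-1$. Then $|u|\le2/b$, and $(1+u)^{\theta+1}\le1+(\theta+1)u+4\theta^2u^2$. It follows that
$$\mathbb E_P(P/P')^\theta=\mathbb E_{P'}(1+u)^{\theta+1}\le1+\frac{328\,\theta^2}{b^2}P(\text{tie})\le1+\frac{0.37\,P(\text{tie})}J .$$
Multiplying the tie term on the left by $e^{-1/J}$ reduces it by at least $P(\text{tie})e^{-\theta/b}(1-e^{-1/J})\ge0.6\,P(\text{tie})/J$.

Let $\mathcal L$ be the accumulated log-likelihood ratio, and let $C$ be the number of charges to $x$. We have shown that $\exp(\theta\mathcal L-C/J)$ is a supermartingale. Since $C\le J$, Markov's inequality gives $\mathbb P[\mathcal L>\epsilon]\le e^{1-\theta\epsilon}=\delta$. $\square$

We will make $\mathrm{poly}(nm)$ comparisons. So for some $\Delta=O(b\log(nm))$, with probability $0.999$ all of them satisfy
$$\text{not low}\Rightarrow|X\cap F|\ge\tau-\Delta,\qquad\text{not high}\Rightarrow|X\cap F|\le\tau+\Delta. \tag{3}$$

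### C.3 A counter with relative error

We need an online form of the multiplicative updates in [GGK+25]. A *counter* has $N$ *experts*. In each round, every expert and every point of $\mathbb R^d$ receives a label in $\{0,1\}$, by a rule determined by the transcript. We assume that, at all times, each point has received the same labels as some expert. The goal is to estimate the number $A$ of data points labeled 1 in the current round.

Let $g=(1+\sigma)/2$ and $h=g/\sigma$. Then
$$g-1=\sigma(1-h),\qquad gh=1+\eta^2/(4\sigma).$$
Let $K$ be the least integer with $(gh)^K>(N+n)^2$. Each expert and each point occupies a *cell* $(i,j)$, initially $(0,0)$.

In each round, visit the cells with $i+j<K$ in increasing order of $i+j$. Call the current occupants of the cell that have label 1 *active*. Let $F$ be the set of active points, and let $y$ be $\sigma^{i-j}$ times the number of active experts.

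1. If $\mathrm{Compare}(F,\sigma y+\Delta)$ is not low, move all active occupants to $(i+1,j)$.
2. Otherwise, if $\mathrm{Compare}(F,y/\sigma-\Delta)$ is not high, move them to $(i,j+1)$.
3. Otherwise, *accept* the cell.

The estimate $\hat A$ is the sum of $y$ over the accepted cells.

**Lemma C.3.** *A counter charges each point at most $K$ times, and only in rounds where its label is 1. If (3) holds, then $|\hat A-A|\le\eta A+4K^2\Delta$ in every round.*

*Proof.* Each charge to a point increases its value of $i+j$. This proves the first statement.

In cell $(i,j)$, give each expert weight $g^ih^j$ and each data point weight $h^ig^j$. Let $f=|X\cap F|$. The two kinds of move change the total weight by
$$h^ig^j(1-h)(\sigma y-f)\qquad\text{and}\qquad h^ig^j(1-h)(\sigma f-y),$$
respectively. By (3), the change is never positive. So the total weight stays at most $N+n$.

Each data point shares its cell with an expert, and the product of their weights is $(gh)^{i+j}$. Hence no data point reaches $i+j=K$. In each round, every data point labeled 1 therefore ends in exactly one accepted cell. By (3), such a cell has $y/\sigma-2\Delta\le f\le\sigma y+2\Delta$, and so $|y-f|\le\eta f+4\Delta$. There are at most $K^2$ cells. $\square$

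### C.4 Algorithm for all radii

The *scale* of a query $(q,r)$ is the power $R$ of $\lambda$ with $R/\lambda^2<r\le R/\lambda$. When the query arrives, draw $\rho$ uniformly from $[R/\lambda,R]$. Then $r\le\rho\le R$ and $c_0R<cr$. Choose an integer $W=O(\log(nm))$ with
$$(1+c_0)\lambda^{-W}\le c_0-1,\qquad 2\lambda^{-W}\le\frac{1-1/\lambda}{1000nm}. \tag{4}$$

For each *threshold* $k\in\{1,\sigma,\dots,\sigma^{\lceil\log_\sigma n\rceil}\}$ we run a separate procedure. It keeps a list of *recorded* balls, each tagged with a scale, and one counter for each scale in use.

A point is *enrolled* at scale $R$ once it lies in a recorded ball of that scale. Until then, its label in the counter for $R$ is 0. Afterwards, we run the predictor of Lemma C.1 for this point on the queries passed to that counter, anchored at the center of the first such ball. The label is the predictor's guess, flipped if the guess is invalid.

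These labels are determined by the transcript, the time of enrollment, and at most $L$ mistake times. We take one expert for each choice of these times. It runs the predictor, and flips the guess and reports it wrong exactly at its mistake times. Thus $N\le(m+1)^{L+1}$, and the assumption of Section C.3 holds.

> **Algorithm 2: Testing $(q,r)$ against threshold $k$**
>
> 1. Look for a recorded ball $B(q',\rho')$ that meets $B(q,\rho)$ and has scale $R'\notin[\lambda^{-W}R,\lambda^WR]$. If one exists, take the first. Say *yes* if $R'<R$ and *no* if $R'>R$, and stop.
> 2. Run one round of the counter for scale $R$ on $q$, obtaining $\hat A$.
> 3. Let $F$ be the set of points of $B(q,\rho)$ not enrolled at scale $R$. Run $\mathrm{Compare}(F,k-\hat A)$. Say *no* if the outcome is low, and *yes* otherwise. On a tie, record $B(q,\rho)$ with scale $R$.

The answer to the query is the largest threshold that says yes, or 0 if none does.

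*Proof of Theorem 1.3.* **Privacy.** Fix a threshold. By Step 1, two recorded balls with a common point have scales within a factor $\lambda^W$ of each other. So each point is enrolled at no more than $W+1$ scales. At each of these scales it is charged once in Step 3, when it becomes enrolled, and at most $K$ times by the counter. It is charged at no other scale.

There are $O(\zeta^{-1}\log n)$ thresholds, and $K=O(\zeta^{-2}\log(nm))$. Lemma C.2 therefore applies with $J=O(\zeta^{-3}\log^3(nm))$.

**Accuracy.** Assume (3). Assume also that, for every query, no data point has distance from $q$ in the interval $(\rho,\rho+2\lambda^{-W}R]$. Since $\rho$ is drawn after the query arrives, (4) shows that this fails with probability at most $0.001$.

Let $\alpha_1=5K^2\Delta$. In Step 3, the validity of the labels gives
$$|X\cap B(q,\rho)|\le A+|X\cap F|\le|X\cap B(q,c_0R)|.$$
By Lemma C.3 and (3),
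$$\text{not low}\ \Rightarrow\ k\le(1+\eta)|X\cap B(q,c_0R)|+\alpha_1, \tag{5}$$
$$\text{not high}\ \Rightarrow\ k\ge(1-\eta)|X\cap B(q,\rho)|-\alpha_1. \tag{6}$$
Both conclusions hold for every recorded ball.

Suppose Step 1 says yes. Then $R'<\lambda^{-W}R$, and by (4),
$$B(q',c_0R')\subseteq B(q,R+(1+c_0)R')\subseteq B(q,cr).$$
Suppose instead that Step 1 says no. Then $R<\lambda^{-W}R'$ and $B(q,r)\subseteq B(q',\rho'+2R)$. By our second assumption, $X\cap B(q,r)\subseteq B(q',\rho')$.

Apply (5) and (6) to the recorded ball if Step 1 answers, and to the current query otherwise. In all cases,
$$\text{yes}\Rightarrow k\le(1+\eta)|X\cap B(q,cr)|+\alpha_1,\qquad\text{no}\Rightarrow k\ge(1-\eta)|X\cap B(q,r)|-\alpha_1 .$$
The first implication bounds the answer from above. For the bound from below, either the answer is at least $n$, or the next threshold says no. That threshold is at most $\sigma\cdot\mathrm{ans}+1$. The answer is therefore $(\zeta,\alpha_1+1)$-accurate, and
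$$\alpha_1=O\big(K^2\sqrt J\,\log(nm)\log(e/\delta)/\epsilon\big)=O\big(\zeta^{-5.5}\log^{4.5}(nm)\log(e/\delta)/\epsilon\big).$$

**Runtime.** Each threshold uses at most $m$ counters. Each counter tracks only its $N=\mathrm{poly}(m)$ experts and the data points, and each predictor stores $O(d)$ numbers. The total work is $\mathrm{poly}(n,m,d)$. $\square$
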